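\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\boldsymbol{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Existence of bi-local solutions for random bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xu and Zhang introduced bi-local solutions of bilevel programs, which extend local minimax points and can be certified through the KKT reformulation. We ask whether a typical nonconvex program in high dimension has such a solution at all. The two objectives are taken to be squared-exponential Gaussian fields with correlation $\rho$ on a product of two spheres of large radius $R$ and total dimension $N$. We prove that existence has a sharp threshold at $(1+\rho)\log R=\kappa$, where $\kappa$ is an explicit function of the ratio of the two dimensions, as long as $\log R$ is at most a small multiple of $N$. Above the threshold, with high probability, some point satisfies the Jacobian uniqueness conditions and the second-order sufficient conditions. Below it there is no bi-local solution, and every local solution of the KKT reformulation leaves the follower a number of directions of negative curvature proportional to $N$. In particular, the random minimax problem has no local minimax point unless $R$ is exponentially large in $N$, and this order is exact.
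\end{abstract}

{\bf 2020 Mathematics Subject Classification.} 90C26, 90C46, 90C47, 60G60, 60B20

{\bf Keywords:} Bilevel programs, bi-local solutions, local minimax points, Jacobian uniqueness conditions, Gaussian fields, random matrices.

\section{Introduction}
In a bilevel program a leader makes a decision, and a follower answers by minimizing an objective of its own. The model ranges from cooperation, where the two objectives agree, to minimax problems, where they are opposite. We refer to \cite{Dempe} for the theory and its applications.

This paper deals with the problem
\[
(BP)\qquad \min\ F(x,y)\quad {\rm s.t.}\quad x\in X,\ \ y\in S(x),
\]
where $S(x)$ is the solution set of
\[
(P_x)\qquad \min\ f(x,y)\quad {\rm s.t.}\quad y\in Y,
\]
and $X=\{x\in\R^{n+1}:\|x\|^2=R^2\}$, $Y=\{y\in\R^{m+1}:\|y\|^2=R^2\}$. The objectives are smooth, so a global solution exists. The first-order approach replaces (BP) by
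\[
(FP)\qquad \min_{x,y,\mu}\ F(x,y)\quad {\rm s.t.}\quad (x,y)\in X\times Y,\ \ \nabla_yf(x,y)+2\mu y=0.
\]
It has been known since Mirrlees \cite{Mirrlees} that (FP) can miss the solutions of a bilevel program with a nonconvex lower level. Liu, Xu and Zhang \cite{LXZ} identified what it computes instead. They defined bi-local solutions, in which the follower also optimizes only locally. They showed that, under the Jacobian uniqueness conditions, these are exactly the local solutions of (FP), and they derived second-order optimality conditions and a convergence rate for the augmented Lagrangian method. For $F=-f$, bi-local solutions are the local minimax points of Jin, Netrapalli and Jordan \cite{JNJ} and Dai and Zhang \cite{DZ}.

Much less is known about existence. Jin et al.\ \cite{JNJ} gave a sufficient condition, and an example in two variables with no local minimax point. Zhang, Poupart and Yu \cite{ZPY} treated quadratic games. Generic properties have been studied for local minimax points \cite{FCR}, for bilevel programs with one upper level variable \cite{JS}, and for parametric lower level problems \cite{BLPV,JHHZ}. These results do not tell us whether nonexistence is an exception or the rule.

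For single-level problems, questions of this kind are studied on Gaussian landscapes. Critical points and local minima were counted in \cite{Fyodorov,ABC}, on products of spheres in \cite{McKenna}, and in a model of adversarial networks in \cite{BKMN}. The closest analogue of our result is due to Ben Arous, Fyodorov and Khoruzhenko \cite{BFK}. From expected counts they found that a random vector field loses its stable equilibria when its non-gradient part is large. Bi-local optimality is a different condition: it couples two Hessians and involves the third derivatives of $f$ and an unbounded multiplier. To our knowledge, no existence threshold was known for bi-local solutions or for local minimax points.

Let $N=n+m$, and let $f$ and $\tilde f$ be independent centered Gaussian fields on $\R^{N+2}$ with covariance $N^{-1}\exp(-\|z-z'\|^2/2)$. We take
\begin{equation}\label{model}
F=\rho f+\sigma\tilde f,\qquad \rho\in[-1,1],\quad \sigma=\sqrt{1-\rho^2}.
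\end{equation}
Thus $\rho$ is the correlation of the objectives, and $R$ is the size of the feasible sets in units of the correlation length. Throughout, $N\to\infty$ with $n/N\to\alpha\in(0,1)$, we write $\beta=1-\alpha$, and $\rho$ and $R\ge2$ may depend on $N$. Let $\tau$ be the unique positive root $t$ of
\begin{equation}\label{tau}
t+\max_{s>0}\left\{-\frac{\alpha}{s}-s+\frac1{2\pi}\int_0^{4\sqrt\beta}\frac{(r+t)\sqrt{r(4\sqrt\beta-r)}}{r^2+s(r+t)}\,dr\right\}=2\sqrt\beta,
\end{equation}
and put $\kappa=\tau^2/4$. Numerically, $\kappa\approx1.4$ for $\alpha=1/2$.

The main results are as follows. They hold with high probability for every $\varepsilon\in(0,1)$ and $R\ge R_0$, where $R_0$ and $c>0$ depend only on $\alpha$ and $\varepsilon$.
\begin{itemize}
\item If $(1+\rho)\log R\le(1-\varepsilon)\kappa$ and $\log R\le cN$, then (BP) has no bi-local solution. At every local solution of (FP), the Hessian of the follower has at least $cN$ negative eigenvalues (Theorem \ref{non}).
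\item If $(1+\rho)\log R\ge(1+\varepsilon)\kappa$ or $\log R\ge8N$, then (BP) has a bi-local solution that satisfies the Jacobian uniqueness conditions and the second-order sufficient conditions (Theorem \ref{ex}).
\end{itemize}
The proofs borrow two ideas. Controlling a Hessian at all points at once, by a net and concentration at speed $N^2$, follows Subag \cite{Subag}. Amplifying a weak second moment bound by concentration goes back to Frieze \cite{Frieze}.

Section \ref{s2} recalls the solution concepts and shows that the Jacobian uniqueness conditions hold automatically in our model. Section \ref{s3} studies the reduced Hessian of the leader as a random matrix. Section \ref{s4} proves the threshold and gives applications, and Section \ref{s5} concludes.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm of a matrix or multilinear form, and $\|\cdot\|_F$ is the Frobenius norm. Closed balls are written $\ball_\delta(z)$. The letter $C$ and the constants in $O(\cdot)$ do not depend on $N$, $R$ or $\rho$. A statement holds with high probability (w.h.p.) if it holds on an event whose probability tends to one. A GOE matrix, of any size, is symmetric with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$. We use without comment the semicircle law and the convergence of the extreme eigenvalues \cite{AGZ}. For a symmetric matrix $M$ on $\R^n\times\R^m$ we set
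\[
A(M)=\begin{bmatrix}M_{yx}&M_{yy}\end{bmatrix},\qquad U(M)=\begin{bmatrix}I_n\\-M_{yy}^{-1}M_{yx}\end{bmatrix}.
\]
When $M_{yy}$ is nonsingular, the columns of $U(M)$ are a basis of $\ker A(M)$. A vector $\lambda\in\R^m$ is identified with $(0,\lambda)$, and $T[\lambda]$ is the matrix obtained by inserting $\lambda$ into a symmetric trilinear form $T$.

\section{Solution concepts and the random model}\label{s2}

\begin{definition}[{\cite[Definition 2.2]{LXZ}}]
A point $(x^*,y^*)\in X\times Y$ is a bi-local solution of (BP) if there are $\delta_0>0$ and $\eta:(0,\delta_0]\to(0,\infty)$, with $\eta(\delta)\to0$ as $\delta\to0$, such that for all $\delta\le\delta_0$ the sets
$S_\delta(x)=\argmin\{f(x,y):y\in Y\cap\ball_{\eta(\delta)}(y^*)\}$ satisfy $y^*\in S_\delta(x^*)$ and
\[
F(x^*,y^*)\le F(x,y)\qquad\text{for all } x\in X\cap\ball_\delta(x^*),\ y\in S_\delta(x).
\]
\end{definition}

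It is convenient to remove the constraints by charts. For $z=(x,y)\in X\times Y$, identify $x^\perp\times y^\perp$ with $\R^n\times\R^m$ by orthonormal bases of the two factors, and put
\[
\psi_z(\xi,\zeta)=\Big(\sqrt{1-\|\xi\|^2/R^2}\,x+\xi,\ \sqrt{1-\|\zeta\|^2/R^2}\,y+\zeta\Big),\qquad f_z=f\circ\psi_z,\quad F_z=F\circ\psi_z .
\]
Define
\[
\mathcal C=\{z:\nabla_yf_z(0)=0\},\qquad M_z=\nabla^2f_z(0),\qquad W_z(\lambda)=\nabla^2F_z(0)+\nabla^3f_z(0)[\lambda].
\]
The multiplier $\mu$ is a continuous function of $z\in\mathcal C$, so (FP) is the problem of minimizing $F$ on $\mathcal C$. The Jacobian uniqueness conditions consist of the KKT conditions, linear independence, strict complementarity and second-order sufficiency for $(P_x)$. Here they reduce to $z\in\mathcal C$ and $(M_z)_{yy}\succ0$. We need three known facts.
\begin{itemize}
\item[(F1)] Under the Jacobian uniqueness conditions, $z$ is a bi-local solution if and only if it is a local minimizer of $F$ on $\mathcal C$ \cite[Theorem 4.1]{LXZ}.
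\item[(F2)] If $z$ is a local minimizer of $F$ on $\mathcal C$ and $A(M_z)$ has full row rank, then $W_z(\lambda)\succeq0$ on $\ker A(M_z)$ for some $\lambda\in\R^m$. This is the classical second-order necessary condition.
\item[(F3)] Suppose that at some point of a product chart, with $M=\nabla^2f$ and some $\lambda\in\R^m$,
\[
\nabla_yf=0,\quad M_{yy}\succ0,\quad \nabla F+A(M)^T\lambda=0,\quad U(M)^T\big(\nabla^2F+\nabla^3f[\lambda]\big)U(M)\succ0 .
\]
Then the point is a bi-local solution \cite[Theorem 4.6]{LXZ}. We call such a solution \emph{nondegenerate}.
\end{itemize}

We now describe these matrices in the model \eqref{model}. For $z\in X\times Y$, let $-u$, $p$, $G$ and $T$ be the derivatives of orders $0,1,2,3$ at $v=0$ of
\[
v\mapsto e^{\|v\|^2/2}f(z+v),\qquad v\in x^\perp\times y^\perp .
\]
Define $\tilde u,\tilde p,\tilde G$ from $\tilde f$ in the same way, and let
$J(z)=(u,p,G/\sqrt2,T/\sqrt6,\tilde u,\tilde p,\tilde G/\sqrt2)$. The space of such tuples carries the Frobenius norm.

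\begin{lemma}\label{jets}
The vector $\sqrt N J(z)$ is standard Gaussian. In particular, $G$ and $\tilde G$ are GOE matrices. For a fixed unit vector $\lambda$, the restriction of $T[\lambda]$ to $\lambda^\perp$ is a GOE matrix, and $\|T[\lambda]\|\le4$ w.h.p. The cross-covariance of $\sqrt NJ(z)$ and $\sqrt NJ(z')$ has operator norm at most $C(1+\|d\|)^6e^{-\|d\|^2/2}$, where $d=z-z'$.
\end{lemma}
\begin{proof}
Put $P_z(v)=e^{\|v\|^2/2}f(z+v)$ for $v\in\R^{N+2}$. Then
\[
N\,\E[P_z(v)P_{z'}(v')]=\exp\big(\ip v{v'}-\ip d{v-v'}-\|d\|^2/2\big).
\]
Taking $d=0$ shows that the variables $\sqrt{N/\iota!}\,\partial^\iota P_z(0)$, indexed by multi-indices $\iota$, are independent standard Gaussians. Those with $|\iota|=k$ are orthonormal coordinates of $\sqrt{N/k!}\,\nabla^kP_z(0)$. This gives the laws. The remaining row of $T[\lambda]$ has norm $\sqrt2+o(1)$ and diagonal entry $o(1)$, so $\|T[\lambda]\|\le2+\sqrt2+o(1)$ w.h.p.

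For the last claim, let $d$ lie on the first axis. The covariance of the coordinates $\iota$ and $\iota'$ vanishes unless $\iota_j=\iota'_j$ for all $j\ge2$. So the cross-covariance is block diagonal with blocks of size at most four. Each entry is $e^{-\|d\|^2/2}$ times one of finitely many polynomials in $\|d\|$ of degree at most six. Restriction to the tangent spaces is an orthogonal projection and does not increase the norm.
\end{proof}

\begin{lemma}\label{bounds}
There is an absolute constant $C_0$ such that, with $\Lambda=C_0\sqrt{\log R}$, the following hold on an event $\Omega_0$ of probability at least $1-Ce^{-N}$.
\begin{itemize}
\item[(i)] The derivatives of orders $0$ to $4$ of $f,\tilde f$ on $\ball_{2R}(0)$, and of all $f_z,F_z$ on $\ball_1(0)$, have norm at most $\Lambda$.
\item[(ii)] $|\tilde u|\le(1+1/N)\sqrt{2\log R}+C_0$ at every $z\in X\times Y$.
\item[(iii)] At every $z\in X\times Y$ we have $\nabla f_z(0)=p$, $\nabla F_z(0)=\rho p+\sigma\tilde p$ and, in operator norm,
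\begin{align*}
M_z&=G+uI+O(\Lambda/R),\\
\nabla^2F_z(0)&=\rho(G+uI)+\sigma(\tilde G+\tilde uI)+O(\Lambda/R),\\
\nabla^3f_z(0)[\lambda]&=T[\lambda]-\ip p\lambda I-p\lambda^T-\lambda p^T+O(\Lambda\|\lambda\|/R).
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
Fix $k\le4$ and consider $\nabla^kf(z)[v,\dots,v]$, with $z$ in a unit ball and $\|v\|=1$. This process has variance at most $C/N$, and exactly $1/N$ for $k=0$. Its canonical metric is at most $CN^{-1/2}(\|z-z'\|+\|v-v'\|)$. By Dudley's entropy bound its expected supremum is at most $C$. By the Borell--TIS inequality the supremum exceeds $C+t$ with probability at most $e^{-Nt^2/C}$, and at most $e^{-Nt^2/2}$ for $k=0$; see \cite{AT} for both results. Covering $\ball_{2R}(0)$ by $(5R)^{N+2}$ unit balls gives (ii) and the bounds on $f$ and $\tilde f$.

On the unit ball, $\psi_z$ has first derivative $O(1)$ and derivatives of orders $2$ to $4$ of size $O(1/R)$. Its derivative at $0$ is the inclusion of the tangent space. The remaining claims follow from the chain rule and the Taylor expansion of $f(z+v)=e^{-\|v\|^2/2}P_z(v)$.
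\end{proof}

To exclude all bi-local solutions we must also deal with points where (F1) does not apply. The next proposition does this by a dimension count of the kind used in \cite{DIL}; compare the discussion of lower level singularities in \cite{JS}.

\begin{proposition}\label{JU}
Let $\rho<1$. Almost surely, $A(M_z)$ has full row rank at every $z\in\mathcal C$, and the Jacobian uniqueness conditions hold at every bi-local solution.
\end{proposition}
\begin{proof}
\emph{Step 1.} The field $f$ is real analytic. Its partial derivatives at distinct points have a nondegenerate joint law, because its spectral measure has a density. By Bulinskaya's lemma \cite[Proposition 6.11]{AW}, a smooth Gaussian map with nondegenerate values almost surely has no zero if its target has larger dimension than its domain. Apply this, in countably many product charts, to the three systems
\begin{gather*}
\nabla_yf=0,\ \ A(\nabla^2f)^Tw=0;\qquad\qquad \nabla f=0,\ \ \nabla^2_{yy}f\,w=0;\\
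\nabla_yf(x,y_i)=0\ \ (0\le i\le n+1),\qquad f(x,y_i)=f(x,y_0)\ \ (1\le i\le n+1).
\end{gather*}
Here $w$ is a unit vector of $\R^m$ and the $y_i$ are distinct. Each system has one more equation than unknowns. The first gives the rank assertion. The second shows that $(M_z)_{yy}$ is nonsingular at all critical points of $f$ on $X\times Y$. An analytic function on $Y$ has finitely many critical values, so the third shows that every $f(x,\cdot)$ has finitely many critical points on $Y$. Fix an $f$ with these properties.

\emph{Step 2.} Let $D\subset\R^{m+1}$ be a closed ball with rational center and radius. Let $\Gamma_D\subset\mathcal C$ be the set of $(x,y)$ such that $y\in\operatorname{int}D$ and $y$ minimizes $f(x,\cdot)$ on $Y\cap D$. Let $\Gamma_D'$ be the subset on which this minimizer is unique. If $(x,y)\in\Gamma'_D$ and $x'\to x$, then the minimizers of $f(x',\cdot)$ on $Y\cap D$ converge to $y$, and so give points of $\Gamma_D$.

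Let $z=(x,y)$ be a bi-local solution. By Step 1, $y$ is a strict local minimizer of $f(x,\cdot)$, so $z\in\Gamma'_D$ for some $D$. Choosing $\delta$ with $\ball_{\eta(\delta)}(y)\subset D$ shows that $z$ is a local minimizer of $F$ on $\Gamma_D$. It remains to show that $H=(M_z)_{yy}$ is nonsingular at every such point.

Suppose first that $\rho=-1$. In the chart $\psi_z$, let $y_t$ be a minimizer belonging to the parameter $t\xi$, where $t\downarrow0$. Since $f_z(0,y_t)\ge f_z(0)$,
\[
0\le F_z(t\xi,y_t)-F_z(0)\le-t\ip{\nabla_xf_z(0)}\xi+o(t).
\]
As $\xi$ is arbitrary, $z$ is a critical point of $f$, and Step 1 applies. From now on $\sigma>0$.

\emph{Step 3.} Let $z\in\Gamma_D'$ with $H$ singular, and let $K_z\subset\R^{N+2}$ be the contingent cone of $\Gamma_D$ at $z$. We claim that its dual cone $K_z^*$ is orthogonal to some vector $(0,d)\ne0$.

Take a unit vector $w\in\ker H$, and solve $A(M_z)(\xi,\zeta)=-w$. Write a minimizer belonging to the parameter $t\xi$ as $t\zeta+d_t$, so that $d_t\to0$ as $t\downarrow0$. Stationarity gives
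\[
-tw+Hd_t=O(t^2+\|d_t\|^2).
\]
Taking the inner product with $w$ yields $t=O(\|d_t\|^2)$. Hence any limit point $d$ of $d_t/\|d_t\|$ satisfies $Hd=0$ and $(0,d)\in K_z$. By minimality at $t\xi$ and at $0$,
\[
0\ge f_z(t\xi,t\zeta+d_t)-f_z(t\xi,t\zeta)-f_z(0,d_t)+f_z(0,0)=-t\ip w{d_t}+o(t\|d_t\|),
\]
so $\ip wd\ge0$. Thus the compact set $V=\{d\in\ker H:\|d\|=1,\ (0,d)\in K_z\}$ meets every closed linear half-space of $\ker H$. By separation, $\sum_i\theta_id_i=0$ for some $d_i\in V$ and $\theta_i>0$. An element of $K_z^*$ is nonnegative on each $(0,d_i)$, and hence vanishes on each. This proves the claim.

\emph{Step 4.} All sets in Steps 2 and 3 are globally subanalytic. By \cite{DM}, the set of $z\in\Gamma'_D$ with singular $H$ is a finite union of subanalytic $C^1$ manifolds $\Sigma$, on each of which $(x,y)\mapsto x$ has constant rank. The fibres are finite, so this map is an immersion, and $\Sigma$ has no tangent vector $(0,d)\ne0$. Since $K_z^*$ is orthogonal to $\Sigma$, Step 3 gives $\dim K_z^*\le N+1-\dim\Sigma$. The set $\{(z,\omega):z\in\Sigma,\ \omega\in K_z^*\}$ therefore has dimension at most $N+1$.

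The Taylor coefficients of $e^{\|z\|^2/2}\tilde f(z)$ at the origin are independent, and $\|z\|$ is constant on $X\times Y$. So $F=F_0+\ip\ell\cdot$ on $X\times Y$, where $\ell\in\R^{N+2}$ has a density and is independent of $(f,F_0)$. If $z\in\Sigma$ is a local minimizer of $F$ on $\Gamma_D$, then $\ell=\omega-\nabla F_0(z)$ with $\omega\in K_z^*$. Such $\ell$ form a null set. The exceptional event is a projection of a Borel set, so it is universally measurable and Fubini's theorem applies. There are countably many $D$, and the proof is complete.
\end{proof}

\section{The spectrum of the reduced Hessian}\label{s3}
In this section $G$ and $T$ are as in Lemma \ref{jets}, and $u$ is a deterministic number. Put $M=G+uI$, $H=M_{yy}$ and $B=G_{yx}$. For $\rho$ close to $-1$, the main part of $\nabla^2F_z(0)$ is $tI-M$ with $t=\sigma\tilde u$. This leads to the matrix
\begin{equation}\label{Q}
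Q(u,t)=U(M)^T(tI-M)U(M)=(t-u)I-G_{xx}+B^T(H^{-1}+tH^{-2})B .
\end{equation}
The limiting spectral law of $H$ is the semicircle law $\nu_u$ on $[u-2\sqrt\beta,u+2\sqrt\beta]$. For $u\ge2\sqrt\beta$ and $t\ge0$, define
\[
k_{u,t}(s)=-\frac\alpha s-s+\beta\int\frac{\nu_u(dr)}{s+r^2/(r+t)},\qquad E(u,t)=t-u+\max_{s>0}k_{u,t}(s).
\]
The integral decreases in $u$, increases in $t$, and is $o(1/s)$ as $s\to0$ by dominated convergence. So the maximum is attained, locally uniformly in $(u,t)$, on a compact subset of $(0,\infty)$. It follows that $E$ is continuous, decreasing in $u$, and strictly increasing to $+\infty$ in $t$. Since $\int r^{-1}\nu_{2\sqrt\beta}(dr)=1/\sqrt\beta$,
\[
E(2\sqrt\beta,0)\le-\sqrt\beta-2\sqrt\alpha<0 .
\]
Hence $E(2\sqrt\beta,\cdot)$ has a unique positive root, which is the number $\tau$ of \eqref{tau}.

\begin{remark}
The positivity of $\tau$ has a simple interpretation. The follower needs $u\ge2\sqrt\beta$ to be at a minimum. The Hessian of its local value function is the Schur complement $-Q(u,0)$, whose mean eigenvalue for $u>2\sqrt\beta$ tends to $u-\beta\int r^{-1}d\nu_u\ge\sqrt\beta$. So the value function is typically subharmonic, while an opposed leader is looking for its local maxima.
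\end{remark}

\begin{lemma}\label{edge}
Fix $u\ge2\sqrt\beta$ and $t\ge0$.
\begin{itemize}
\item[(i)] If $E(u,t)<0$, there is $a>0$ such that w.h.p.\ $Q(u,t)$ has at least $aN$ negative eigenvalues.
\item[(ii)] If $E(u,t)>0$ and $u>2\sqrt\beta$, then w.h.p.\ $Q(u,t)\succeq\frac12E(u,t)I$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h(r)=(r+t)/r^2$ and $D=h(H)$. The matrices $G_{xx}$, $B$ and $D$ are independent, and we may take $D$ diagonal.

(i) We use the Marchenko--Pastur theorem in the form of \cite{SB}, which needs no moment condition on $D$. It shows that the spectral law of $-G_{xx}+B^TDB$ converges to a law $\vartheta$ whose Stieltjes transform $g(\omega)=\int(r-\omega)^{-1}\vartheta(dr)$ satisfies
\[
g(\omega)=g_0\Big(\omega-\beta\int\frac{h\,d\nu_u}{1+\alpha g(\omega)h}\Big),\qquad\operatorname{Im}\omega>0 .
\]
Here $g_0$ is the transform of the semicircle law of variance $\alpha$, so $-1/g_0(\omega)-\alpha g_0(\omega)=\omega$. Therefore $\omega=k_{u,t}(\alpha g(\omega))$. Suppose that $\vartheta$ is supported in $[u-t,\infty)$. Then $g(\omega)>0$ for real $\omega<u-t$, and the identity extends to these $\omega$ by continuity. This gives $u-t\le\max k_{u,t}$, contrary to $E(u,t)<0$. So $\vartheta((-\infty,u-t))>0$, which proves (i).

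(ii) We may assume that $H\succ0$, and we condition on $H$. Let $s$ maximize $k_{u,t}$ and put $r_0^2=\beta\int(s+1/h)^{-2}d\nu_u$. For $\|\xi\|=1$ and $\|w\|=r_0$, define
\[
\Phi(\xi,w)=-\ip\xi{G_{xx}\xi}+2\ip w{B\xi}+\gamma_0,\qquad
\Psi(\xi,w)=2\sqrt{1+r_0^2}\,\ip{\gamma_1}\xi+2\ip{\gamma_2}w .
\]
Here $\gamma_0,\gamma_1,\gamma_2$ are independent centered Gaussians with covariances $(2+4r_0^2)/N$, $I_n/N$ and $I_m/N$. With $\chi=\ip\xi{\xi'}$,
\[
N\,\E[\Phi(\xi,w)\Phi(\xi',w')-\Psi(\xi,w)\Psi(\xi',w')]=2(1-\chi)^2+4(1-\chi)(r_0^2-\ip w{w'}).
\]
This is nonnegative, and it is zero when $\xi=\xi'$. These are the hypotheses of Gordon's comparison theorem \cite{Gordon}. It gives that $\min_\xi\max_w\{\Phi-\ip w{D^{-1}w}\}$ stochastically dominates the same expression with $\Psi$.

The vector $w_0=(sI+D^{-1})^{-1}\gamma_2$ satisfies $\|w_0\|\to r_0$ in probability, and $\|D^{-1}\|\le\|H\|$. Testing with $r_0w_0/\|w_0\|$, the expression with $\Psi$ is w.h.p.\ at least
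\[
-2\sqrt{\alpha(1+r_0^2)}+\beta\int\frac{d\nu_u}{s+1/h}+sr_0^2-o(1)\ge k_{u,t}(s)-o(1).
\]
Finally, $2\ip w{B\xi}-\ip w{D^{-1}w}\le\ip{B\xi}{DB\xi}$ for every $w$. So the smallest eigenvalue of $-G_{xx}+B^TDB$ is w.h.p.\ at least $k_{u,t}(s)-o(1)$.
\end{proof}

To use Lemma \ref{edge}(i) at all points at once, we need a version that survives large perturbations.

\begin{definition}
A pair $(M,W)$ of symmetric $N\times N$ matrices is \emph{$\delta$-unstable} if the following holds for all symmetric $M',W'$ with $\|M'-M\|_F\le\delta\sqrt N$ and $\|W'-W\|_F\le\delta\sqrt N$. Either $M'_{yy}$ has at least $\delta N$ negative eigenvalues, or $W'$ is negative definite on a subspace of $\ker A(M')$ of dimension at least $\delta N$.
\end{definition}

The property is preserved if $\delta$ is decreased, or if a nonnegative multiple of $I$ is subtracted from $W$.

\begin{lemma}\label{stable}
For $a,b>0$ there is $\delta>0$ with the following property. Suppose that $A=A(M)$ has at most $aN$ singular values below $b$, that $\|W\|\le1/b$, and that $W\preceq-bI$ on a subspace $L\subset\ker A$ with $\dim L\ge4aN$. Then $(M,W)$ is $\delta$-unstable.
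\end{lemma}
\begin{proof}
Put $\delta_1=\delta/\sqrt a$. Splitting off the large singular values, write $A(M')-A=A_1+A_2$ and $W'-W=W_1+W_2$. Here $\|A_1\|,\|W_1\|\le\delta_1$, the $W_i$ are symmetric, and $A_2,W_2$ have rank at most $aN$. Let the rows of $\Pi$ be the left singular vectors of $A$ with singular values at least $b$. For small $\delta$, all singular values of $\Pi(A+A_1)$ are at least $b/2$. Hence the orthogonal projection onto $\ker\Pi(A+A_1)$ moves each $v\in L$ by at most $2\delta_1\|v\|/b$. For small $\delta$ it is injective on $L$, and $W+W_1$ is negative definite on the image $L'$.

On $L'$ impose the conditions $A_2v=0$, $W_2v=0$ and $(I-\Pi^T\Pi)A(M')v=0$. Their total rank is at most $3aN$. The remaining subspace lies in $\ker A(M')$, has dimension at least $aN$, and $W'$ is negative definite on it. It remains to require $\delta\le a$.
\end{proof}

\begin{proposition}\label{unstable}
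Let $0\le t_0<\tau$. There is $\delta>0$ such that, for all large $N$, every $u\in\R$ and every unit vector $(\lambda_0,\lambda)\in[0,\infty)\times\R^m$, the pair
\begin{equation}\label{pair}
M=G+uI,\qquad W=\lambda_0(t_0I-M)+T[\lambda]
\end{equation}
is $\delta$-unstable with probability at least $1-\exp(-\delta^2N^2/32)$.
\end{proposition}
\begin{proof}
We first find a $\delta$ for which the probability tends to one uniformly in $(u,\lambda_0,\lambda)$. Put $u_+=t_0+4$.

Fix $u\in[2\sqrt\beta,u_+]$ and $t_1\in(t_0,\tau)$. Then $E(u,t_1)<0$. By Lemma \ref{edge}(i) there is $a>0$ such that w.h.p.\ $t_0I-M\preceq-(t_1-t_0)I$ on a subspace $L_0\subset\ker A(M)$ with $\dim L_0\ge20aN$. This subspace depends only on $G$. Given $G$, the restriction of $T[\lambda]$ to $L_0\cap\lambda^\perp$ is $\|\lambda\|$ times a GOE matrix. For small $b\in(0,t_1-t_0)$, w.h.p.\ a quarter of its eigenvalues are at most $-b\|\lambda\|$. Since $\lambda_0+\|\lambda\|\ge1$, we get $W\preceq-bI$ on a subspace of $L_0$ of dimension at least $4aN$.

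We have $A(M)A(M)^T\succeq H^2$. So, after decreasing $b$, the other hypotheses of Lemma \ref{stable} also hold w.h.p. This gives a constant $\delta(u)$. Changing $u$ by at most $\delta(u)/2$ moves $M$ and $W$ by at most $\delta(u)\sqrt N/2$ in Frobenius norm. By compactness, one $\delta$ serves all $u\in[u_-,u_+]$, for some $u_-<2\sqrt\beta$.

For $u\ge u_+$ it suffices to treat $W+\lambda_0(u-u_+)I=-\lambda_0(4I+G)+T[\lambda]$. When $\|G\|\le3$ we have $4I+G\succeq I$ and $H\succeq I$. The same argument applies with $L_0=\ker A(M)$, and the constants do not depend on $u$.

For $u\le u_-$, w.h.p.\ $H$ has at least $2aN$ eigenvalues below $-b$, with $a,b>0$ independent of $u$. A perturbation of Frobenius norm at most $b\sqrt{aN}$ leaves at least $aN$ negative eigenvalues.

Thus for some $\delta>0$ and all large $N$, the pair is $2\delta$-unstable with probability at least $1/2$. By Gaussian concentration \cite{Ledoux}, the vector $(G/\sqrt2,T/\sqrt6)$ lies within distance $r$ of any set of probability at least $1/2$, except with probability $e^{-Nr^2/2}$. Moving it by $r$ moves $M$ and $W$ by at most $4r$ in Frobenius norm. The choice $r=\delta\sqrt N/4$ proves the proposition.
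\end{proof}

\section{The existence threshold and its applications}\label{s4}
We prove nonexistence in Section \ref{s41} and existence in Section \ref{s42}. Section \ref{s43} gives the consequences for minimax problems and for methods based on (FP).

\subsection{Nonexistence below the threshold}\label{s41}

\begin{theorem}[Nonexistence]\label{non}
For $\varepsilon\in(0,1)$ there are $R_0,c>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Suppose that
\[
R\ge R_0,\qquad \log R\le cN,\qquad (1+\rho)\log R\le(1-\varepsilon)\kappa .
\]
Then for large $N$, with probability at least $1-Ce^{-N}$:
\begin{itemize}
\item[(i)] at every local solution $z$ of (FP), the matrix $(M_z)_{yy}$ has at least $cN$ negative eigenvalues;
\item[(ii)] (BP) has no bi-local solution;
\item[(iii)] at every local solution $(x^*,y^*)$ of (BP), the set $S(x^*)$ has more than one point.
\end{itemize}
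\end{theorem}
\begin{proof}
Put $t_0=(1-\varepsilon/4)\tau$ and take $\delta$ from Proposition \ref{unstable}. For large $R_0$ we have $\rho<1$. We work on $\Omega_0$ and assume the conclusion of Proposition \ref{JU}. Since $\sigma^2\le2(1+\rho)$, Lemma \ref{bounds}(ii) gives, for large $R_0$ and $N$,
\begin{equation}\label{shift}
\sigma\tilde u\le(1+1/N)\sqrt{1-\varepsilon}\,\tau+C/\sqrt{\log R}\le t_0\qquad\text{at every }z\in X\times Y.
\end{equation}

Choose nets of mesh $1/R$ in $X\times Y$, in $[-\Lambda,\Lambda]$, and in the set of unit vectors $(\lambda_0,\lambda)$ with $\lambda_0\ge0$. Fix tangent bases at the points of the first net. The product of the nets has at most $R^{CN}\le e^{CcN^2}$ elements. For each element, the pair \eqref{pair} is $\delta$-unstable except with probability $e^{-\delta^2N^2/32}$. Also $\|\tilde G\|_F\le2\sqrt N$ except with probability $e^{-N^2/8}$. If $c\le\delta$ is small enough, these properties hold on the whole product with probability at least $1-e^{-N}$.

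Let $z$ be a local solution of (FP), and let $\hat\lambda$ be given by (F2). Put $(\lambda_0,\lambda)=(1,\hat\lambda)/\|(1,\hat\lambda)\|$ and
\[
W'=\lambda_0W_z(\hat\lambda)+\lambda_0(t_0-\sigma\tilde u)I .
\]
By \eqref{shift}, $W'\succeq0$ on $\ker A(M_z)$. Since $z\in\mathcal C$, we have $\ip p\lambda=0$. So Lemma \ref{bounds}(iii) gives
\[
W'=\lambda_0(t_0I-G-uI)+T[\lambda]+\Big\{\lambda_0(1+\rho)(G+uI)+\lambda_0\sigma\tilde G-p\lambda^T-\lambda p^T\Big\}+O(\Lambda/R).
\]
Replace $z$, $u$ and $(\lambda_0,\lambda)$ by nearest points of the nets. We may assume that the tangent bases at $z$ are obtained from those at the net point by rotations within $O(R^{-2})$ of the identity. By Lemma \ref{bounds}(i), the replacement changes $\tilde G$ and the matrices \eqref{pair} by $O(\Lambda/R)$ in operator norm. Hence $M_z$ and $W'$ differ from a $\delta$-unstable pair, in Frobenius norm, by at most
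\[
C\sqrt N\Big(\frac\Lambda R+(1+\rho)\Lambda+\sigma+\frac\Lambda{\sqrt N}\Big)\le C\sqrt N\Big(\frac1{\sqrt{\log R}}+\sqrt c\Big).
\]
This is at most $\delta\sqrt N$ for large $R_0$ and small $c$. As $W'\succeq0$ on $\ker A(M_z)$, the matrix $(M_z)_{yy}$ has at least $\delta N$ negative eigenvalues. This proves (i).

By Proposition \ref{JU} and (F1), a bi-local solution would be a local solution of (FP) with $(M_z)_{yy}\succ0$. So (ii) follows from (i).

Finally, let $(x^*,y^*)$ be a local solution of (BP) with $S(x^*)=\{y^*\}$. By compactness,
\[
\eta(r)=r+\sup\{\|y-y^*\|:y\in S(x),\ x\in X\cap\ball_r(x^*)\}
\]
tends to zero with $r$. With this radius function, $S_r(x)=S(x)$ on $X\cap\ball_r(x^*)$. Hence $(x^*,y^*)$ is a bi-local solution, which contradicts (ii).
\end{proof}

\subsection{Existence above the threshold}\label{s42}
Call a pair $(M,W)$ \emph{$b$-regular} if $M_{yy}\succeq bI$ and $U(M)^TWU(M)\succeq bI$. The first lemma turns an approximate solution into an exact one, with constants independent of the dimension.

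\begin{lemma}\label{newton}
There is an absolute constant $q$ with the following property. Let $\Lambda\ge2$, and let $f,F$ be smooth functions on the unit ball of $\R^n\times\R^m$ whose derivatives of orders $1$ to $4$ have norm at most $\Lambda$. Suppose that, for some $\Lambda^{-1}$-regular pair $(M,W)$,
\[
\|\nabla f(0)\|,\quad\|\nabla F(0)\|,\quad\|\nabla^2f(0)-M\|,\quad\|\nabla^2F(0)-W\|\quad\text{are at most }\Lambda^{-q}.
\]
Then the conditions of (F3) hold at some point.
\end{lemma}
\begin{proof}
Near $(M,W)$, the matrix $U(M)^TWU(M)$ is a $\Lambda^{O(1)}$-Lipschitz function of the pair. So for an absolute $q_1$, every pair within $\Lambda^{-q_1}$ of $(M,W)$ is $(2\Lambda)^{-1}$-regular. Take $q\ge q_1$ and consider
\[
\Theta(z,\lambda)=\big(\nabla F(z)+A(\nabla^2f(z))^T\lambda,\ \nabla_yf(z)\big).
\]
Let $A,U,H$ belong to $\nabla^2f(0)$, and let $W_0=\nabla^2F(0)$. The system $\Theta'(0,0)(v,\lambda)=(r_1,r_2)$ reads $W_0v+A^T\lambda=r_1$, $Av=r_2$. With $v_0=(0,H^{-1}r_2)$, its solution is
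\[
v=v_0+U(U^TW_0U)^{-1}U^T(r_1-W_0v_0),\qquad\lambda=H^{-1}(r_1-W_0v)_y .
\]
Hence $\|\Theta'(0,0)^{-1}\|\le\Lambda^{O(1)}$. Moreover $\Theta'$ is $O(\Lambda)$-Lipschitz on the unit ball, and $\|\Theta(0,0)\|\le2\Lambda^{-q}$. For large $q$, the Newton--Kantorovich theorem gives a zero $(z,\lambda)$ of norm at most $\Lambda^{O(1)-q}$. There the pair $(\nabla^2f,\nabla^2F+\nabla^3f[\lambda])$ is within $\Lambda^{O(1)-q}$ of $(M,W)$. So it is $(2\Lambda)^{-1}$-regular for large $q$.
\end{proof}

The second lemma estimates the probability of a regular pair at a fixed point. Its hypothesis is
\begin{equation}\label{above}
(1+\rho)\log R\ge(1+\varepsilon)\kappa\qquad\text{or}\qquad\log R\ge8N .
\end{equation}

\begin{lemma}\label{cost}
For $\varepsilon\in(0,1)$ there are $b,R_0>0$ such that, if $R\ge R_0$, \eqref{above} holds and $N$ is large, then the pair
\begin{equation}\label{flat}
M=G+uI,\qquad W=\rho M+\sigma(\tilde G+\tilde uI)
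\end{equation}
formed from $J(z)$ is $b$-regular with probability at least $R^{-(1-\varepsilon/8)N}$.
\end{lemma}
\begin{proof}
Recall that $u,\tilde u,G,\tilde G$ are independent and that $u,\tilde u$ have variance $1/N$. Let $\rho_0>0$ be a small constant, determined by Cases 1 and 2.

\emph{Case 1: $1+\rho\le\rho_0$ and the first inequality in \eqref{above} holds.} Put $t=\tau\sqrt{1+\varepsilon/2}$, and choose $u_1>u_0>2\sqrt\beta$ with $E(u_1,t)>0$. By Lemma \ref{edge}(ii), there is $b_0>0$ such that w.h.p.
\[
\|G\|\le3,\qquad\|\tilde G\|\le3,\qquad G_{yy}+u_0I\succeq b_0I,\qquad Q(u_1,t)\succeq b_0I .
\]
Suppose in addition that $u\in[u_0,u_1]$ and $\sigma\tilde u\ge t$. Then $\|U(M)\|\le1+3/b_0$, and $Q(u,t)\succeq Q(u_1,t)$ by \eqref{Q}. Therefore
\[
U(M)^TWU(M)\succeq Q(u_1,t)-C(1+\rho+\sigma)I\succeq\tfrac12b_0I
\]
for small $\rho_0$. The conditions on $u$ and $\tilde u$ have probability at least $\exp(-CN-(1+o(1))Nt^2/(2\sigma^2))$. For small $\rho_0$,
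\[
\frac{t^2}{2\sigma^2}=\frac2{1-\rho}\cdot\frac{(1+\varepsilon/2)\kappa}{1+\rho}\le\frac2{1-\rho}\cdot\frac{1+\varepsilon/2}{1+\varepsilon}\log R\le(1-\varepsilon/5)\log R .
\]
This gives the claim for large $R_0$.

\emph{Case 2: $1+\rho\le\rho_0$ and $\log R\ge8N$.} Let $D=\operatorname{diag}(-5I_n,5I_m)$. The density of $G$ is proportional to $\exp(-N\|G\|_F^2/4)$. By symmetry and Jensen's inequality,
\[
\Prob(\|G-D\|\le3)\ge e^{-25N^2/4}\,\Prob(\|G\|\le3).
\]
So with probability at least $e^{-7N^2}\ge R^{-7N/8}$ we have $\|M-D\|\le4$ and $\|\tilde G+\tilde uI\|\le4$. Then $M_{yy}\succeq I$, $\|U(M)\|\le5$ and $U(M)^TMU(M)\preceq M_{xx}\preceq-I$. The pair is $\frac12$-regular for small $\rho_0$.

\emph{Case 3: $1+\rho>\rho_0$.} Put $u'=\rho u+\sigma\tilde u$. The variables $u+u'$ and $u-u'$ are independent, and the first has variance at least $2\rho_0/N$. Hence $u+u'\ge10$ and $|u-u'|\le2$ with probability at least $e^{-CN/\rho_0}$. Independently, w.h.p.\ the GOE matrices $G$ and $\rho G+\sigma\tilde G$ have norm at most $3$. Then $M\succeq I$ and $W\succeq I$, so the pair is $1$-regular. The claim again follows for large $R_0$.
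\end{proof}

\begin{theorem}[Existence]\label{ex}
For $\varepsilon\in(0,1)$ there is $R_0$, depending only on $\alpha$ and $\varepsilon$, such that if $R\ge R_0$ and \eqref{above} holds, then w.h.p.\ (BP) has a nondegenerate bi-local solution.
\end{theorem}
\begin{proof}
We increase $R_0$ as needed. Let $\Lambda=C_0\sqrt{\log R}$ and $\gamma=\Lambda^{-q-1}$. Let $\mathcal E$ be the set of values of $J$ for which the pair \eqref{flat} is $b$-regular and $\|p\|,\|\tilde p\|\le\gamma$. Suppose that $\Omega_0$ occurs and that $\operatorname{dist}(J(z),\mathcal E)\le\gamma$ for some $z$. By Lemma \ref{bounds}, the four errors in Lemma \ref{newton} for $f_z,F_z$ are at most $C(\gamma+\Lambda/R)\le\Lambda^{-q}$. Also $b\ge\Lambda^{-1}$. So a nondegenerate bi-local solution exists, and it suffices to find such a $z$.

By scaling, $\Prob(\|p\|\le\gamma)\ge(\gamma/2)^N\Prob(\|p\|\le2)$. Lemmas \ref{jets} and \ref{cost} therefore give
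\[
\pi:=\Prob(J(z)\in\mathcal E)\ge\tfrac14(\gamma/2)^{2N}R^{-(1-\varepsilon/8)N}\ge R^{-(1-\varepsilon/16)N}.
\]
Put $L=\sqrt{\log R}$. A ball of radius $L$ centered on $X$ covers a fraction at most $(L/R)^n$ of $X$, and similarly for $Y$. So there are $\mathcal N\ge(R/L)^N$ points $z_i\in X\times Y$ at mutual distances at least $L$. In particular $\mathcal N\pi\to\infty$.

By Lemma \ref{jets}, the cross-covariances of the vectors $\sqrt NJ(z_i)$ have norm at most $\theta=R^{-1/3}$. For two jointly Gaussian standard vectors $\xi,\xi'$ with this property, Nelson's hypercontractive inequality \cite{Nelson} states that $\E[\varphi(\xi)\varphi'(\xi')]\le\|\varphi\|_{1+\theta}\|\varphi'\|_{1+\theta}$. Hence $Z=\#\{i:J(z_i)\in\mathcal E\}$ satisfies $\E Z^2\le\mathcal N\pi+\mathcal N^2\pi^{2-2\theta}$, and
\begin{equation}\label{second}
\Prob(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac1{(\mathcal N\pi)^{-1}+e^{2\theta N\log R}} .
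\end{equation}
For those $N$ with $R\ge N^4$, we have $\theta N\log R\to0$, and \eqref{second} finishes the proof.

Now let $R<N^4$, and put $\Delta=\min_i\operatorname{dist}(J(z_i),\mathcal E)$. We can write $\sqrt NJ(z_i)=O_i\omega$, where $\omega$ is one standard Gaussian vector and $O_iO_i^T=I$. So $\Delta$ is an $N^{-1/2}$-Lipschitz function of $\omega$. By Gaussian concentration, a deviation of at least $r>0$ from its median $\Delta_0$, on either given side, has probability at most $\frac12e^{-Nr^2/2}$. By \eqref{second}, $\Prob(\Delta=0)\ge\frac12e^{-2\theta N\log R}$. It follows that
\[
\Delta_0\le2\sqrt{\theta\log R}\le\gamma/2,\qquad\text{and hence}\qquad\Prob(\Delta>\gamma)\le e^{-N\gamma^2/8}.
\]
Since $R<N^4$, the number $1/\gamma$ is at most a power of $\log N$. So this probability tends to zero.
\end{proof}

\subsection{Local minimax points and the augmented Lagrangian method}\label{s43}
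Taking $\rho=-1$ in the two theorems gives the following.

\begin{corollary}
There are $R_0,c>0$, depending only on $\alpha$, such that the problem $\min_{x\in X}\max_{y\in Y}F(x,y)$ w.h.p.\ has no local minimax point if $R_0\le R\le e^{cN}$, and w.h.p.\ has one if $R\ge e^{8N}$.
\end{corollary}

For any fixed $\rho>-1$, in contrast, Theorem \ref{ex} gives bi-local solutions at a radius that does not depend on $N$. By the two theorems, the radius beyond which they exist is $\exp\big((\kappa+o(1))/(1+\rho)\big)$ as $\rho\downarrow-1$.

Theorem \ref{non} also bears on algorithms. The augmented Lagrangian method of \cite[Section 4.3]{LXZ} converges locally to points that satisfy the second-order sufficient conditions for (FP). Below the threshold, every such point leaves the follower at least $cN$ directions of negative curvature. One can instead require second-order stationarity of the follower, as in \cite{ZYVBL}. Near a point with $(M_z)_{yy}\succ0$, the set of exact second-order stationary points coincides with $\mathcal C$. So below the threshold, every local minimizer of $F$ on that set has a singular lower level Hessian.

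\section{Conclusions}\label{s5}
In the Gaussian model, the existence of bi-local solutions is decided by the single number $(1+\rho)\log R$, provided that $R_0\le R\le e^{cN}$. Above $\kappa$, the Jacobian uniqueness conditions and the second-order sufficient conditions hold together at some point. Below $\kappa$, both (BP) and (FP) have global solutions, but no bi-local solution exists, and at every local solution of (BP) the follower is indifferent between distinct responses. When $1+\rho=O(1/N)$, we have shown that the critical value of $\log R$ is of order $N$, but we have not determined its constant. The threshold for moderate $R$ and for polynomial objectives of fixed degree also remains open.

\end{document}
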